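\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\low}{low}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PART}[1]{\bigskip\bigskip\noindent{\Large #1}}

\begin{document}
\title{\bf A Dichotomy for Linear Systems with\\
Generalized Cauchy Matrices Having Rational Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cauchy linear systems can be solved in nearly linear time. We ask for which
rational kernels $K$ the same is true of the matrices $(K(s_i,t_j))$ with
arbitrary complex knots. We prove that there are only two cases. Either a
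rational change of the knots gives these matrices the displacement structure of
Cauchy type, so that the known algorithms apply, or every straight-line program
that solves the systems of order $n$, or computes their determinants, performs
$\Omega((n/\log n)^{\omega/2})$ operations. Here $\omega$ is the exponent of
matrix multiplication. Thus, unless $\omega=2$, transformation to Cauchy
structure accounts for all rational kernels that have nearly linear exact
solvers. We also prove a numerical dichotomy for the kernels $f(s-t)$, where $f$
is a rational function with Gaussian rational coefficients. If $f$ has at most one
finite pole, counting multiplicity, then polynomially conditioned systems can be
solved to inverse polynomial accuracy in nearly linear Boolean time. For every
other $f$, any polynomially conditioned dense system of order $k$ reduces to one
such system of order $O(k^2\log k)$. For $f(z)=z^{-p}$, $p\ge2$, nested dissection
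solves the numerical problem in time $n^{\omega/2+o(1)}$, and a smaller exponent
would give a dense numerical solver with exponent below $\omega$.
\end{abstract}

\section{Introduction}\label{s1}

\subsection{The background and our results}

Linear systems with the Cauchy matrices $(\frac1{s_i-t_j})$ express rational
interpolation, and many other structured systems can be transformed into systems
of Cauchy type \cite{P90}, \cite{P01}. Pan \cite{P17} combined such
transformations with the FMM\footnote{We write FMM for the Fast Multipole Method
\cite{GR87}.} and obtained nearly linear numerical algorithms for Vandermonde
matrices and for Cauchy matrices with one set of knots equally spaced on a circle.
(His solvers need a regularity assumption.) Following \cite{P15}, Section 7.1 of
\cite{P17} points to two extensions: to arbitrary knots, and to {\em generalized
Cauchy matrices} $(f(s_i-t_j))$, for instance with $f(z)=z^{-p}$ or $f(z)=\tan z$.

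The FMM multiplies by $((s_i-t_j)^{-2})$ as easily as by $((s_i-t_j)^{-1})$. We
show that for linear systems with arbitrary knots the choice of the kernel is
decisive, and for rational kernels we locate the dividing line. Call a rational
kernel $K(s,t)$ a {\em kernel of Cauchy type} if
\begin{equation}\label{eqtype}
K(s,t)=\frac{g_1(s)h_1(t)+\dots+g_r(s)h_r(t)}{\phi(s)-\psi(t)}
\end{equation}
for some rational functions $g_l,h_l$ and nonconstant rational functions
$\phi,\psi$. Let $\omega$ be the exponent of matrix multiplication over
$\mathbb C$. Our results are as follows.

\begin{itemize}
\item {\em Exact computations, all rational kernels} (Theorem \ref{thexact}).
For kernels of Cauchy type, generic systems and determinants are known to cost
$O(n\log^3n)$ arithmetic operations. For every other rational kernel both tasks
require straight-line programs of length $\Omega((n/\log n)^{\omega/2})$. So does
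the permanent of a Cauchy matrix.

\item {\em Universality} (Theorem \ref{thuniv}). Fix any rational $f$ with at least
two finite poles, counting multiplicity. Up to a scalar factor and an error $\xi$,
every $k\times k$ matrix with bounded entries is a Schur complement of a matrix
$(f(s_i-t_j))$ of order $O(k^2\log(k/\xi))$. Only the knots are at our disposal: no
weights or diagonal terms are added. All the norms involved are polynomial in
$k/\xi$. By a dimension count, the factor $k^2$ cannot be lowered.

\item {\em Numerical computations, kernels $f(s-t)$} (Theorem \ref{thnum}). Let $f$
be rational with Gaussian rational coefficients, and count bit operations up to
factors polynomial in the precision and in the logarithms of the order and of the
condition number. With at most one finite pole, counting multiplicity, the cost
is $n$. Otherwise a solver of cost $n^e$ gives a solver of cost $k^{2e}$ for general
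$k\times k$ systems. If $f$ has a single finite pole, of any order, then every
$e>\omega/2$ is attained.
\end{itemize}

Our exact lower bound is superlinear only if $\omega>2$. It is known that
$\omega<2.372$ \cite{ADW25}, and the preprint \cite{O26} gives $\omega\le9/4$. Our hard
numerical instances have both knot sets spread over the plane, so they do not
conflict with the bounds of \cite{P17} for knots on a circle.

\subsection{Earlier work and our techniques}

Fast exact algorithms for matrices of Cauchy type are covered in \cite{P01}; see
\cite{KN26} for recent progress. Numerical interpolation by the FMM goes back to
\cite{DGR96}. Direct solvers for more general kernels are surveyed in \cite{MO25}.
Their nearly linear cost bounds rely on assumptions about the geometry of the
knots or about ranks arising in the elimination.

On the side of hardness, Kyng and Zhang \cite{KZ17} reduced general sparse systems to
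several structured sparse classes, and Augenstein \cite{Au26} realized sparse
systems by Maxwell's equations. The lower bounds of \cite{ACSS20} for kernel matrices
concern points in spaces of growing dimension. We know of no published
classification of kernels in one pair of complex variables by the cost of solving
their linear systems.

We use two constructions. The first starts from the fact that a proper rational
function with at least two poles has a singular $2\times2$ matrix with distinct
knots, which is impossible for $1/z$. Such a cluster acts from afar as a single knot
with a free diagonal entry. A ring of logarithmically many clusters then acts as a
multipole of so high an order that only the nearest rings interact with it. This
resembles the tight-binding approximation of solid-state physics. It yields
arbitrary potentials on subsets of the square lattice, where we lay out a linear
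circuit in the manner of Valiant \cite{V79}.

The second construction handles general kernels $K(s,t)$ with simple poles. We
view the polar curve as a bipartite graph. If its generic component is finite,
then a Galois argument gives (\ref{eqtype}); this link between finite orbits and
separated variables is known \cite{F78}, \cite{BKP20}. Otherwise we place knots
along a long path of the graph and obtain a chain of interpolation problems that
generates a general matrix. Factorization into Toeplitz matrices \cite{YL16} is a
related phenomenon.

The remaining tools are known. We pass from our constructions to $\omega$ through
the hardness of the multiples of the determinant, due to Andrews \cite{A22} and
based on \cite{AF22}; we include a short proof. Our upper bound combines sparse
embedding of the FMM (cf.\ \cite{AD14}), geometric separators \cite{MTTV97},
\cite{H11}, and nested dissection \cite{LRT79}.

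\subsection{Organization of the paper}

Part I (Sections \ref{s2} and \ref{s3}) contains the definitions and states the
computational problems. In Part II (Sections \ref{s4} and \ref{s5}) we prove
universality. In Part III (Sections \ref{s6} and \ref{s7}) we prove the exact
dichotomy. Part IV (Sections \ref{s8} and \ref{s9}) contains the numerical dichotomy
and the conclusions. Parts III and IV are independent of each other, and they use
Part II only through Theorem \ref{thuniv}.

\PART{PART I: BACKGROUND}

\section{Definitions and auxiliary results}\label{s2}

\subsection{Matrices, kernels, and knots}

We write $\|M\|$ for the spectral norm of a matrix, $|M|$ for the largest modulus of
its entries, and $\sigma_j(M)$ for its $j$th largest singular value. A kernel is
always fixed, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it.

Given {\em row knots} $s_1,\dots,s_n$ and {\em column knots} $t_1,\dots,t_n$, write
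$K_{\bf s,t}=(K(s_i,t_j))_{i,j=1}^n$ and $f_{\bf s,t}=(f(s_i-t_j))_{i,j=1}^n$. For
$\Lambda\ge2$, the latter matrix is {\em $\Lambda$-bounded} if its order and the moduli
of its knots are at most $\Lambda$ and every difference $s_i-t_j$ lies at distance at
least $1/\Lambda$ from the poles of $f$.

As an intermediate class we use the {\em Trummer matrices} $T_p({\bf z},{\bf d})$,
with off-diagonal entries $(z_i-z_j)^{-p}$ and diagonal entries $d_i$. Such a matrix
is {\em $\Lambda$-bounded} if its order and all the values $|z_i|$, $|d_i|$, and
$1/|z_i-z_j|$, $i\ne j$, are at most $\Lambda$.

\subsection{Schur complements}

Divide the rows and the columns of a square matrix into {\em retained} ones and
{\em pivot} ones, so that after permutations
$$M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}$$
with a nonsingular pivot block $M_{22}$. The Schur complement is
$S=M/M_{22}=M_{11}-M_{12}M_{22}^{-1}M_{21}$. We use the following standard facts.
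We have $\det M=\det M_{22}\det S$. If $M{\bf x}={\bf b}$, then
\begin{equation}\label{eqsolve}
S{\bf x}_1={\bf b}_1-M_{12}M_{22}^{-1}{\bf b}_2,\qquad
{\bf x}_2=M_{22}^{-1}({\bf b}_2-M_{21}{\bf x}_1).
\end{equation}
Deleting retained rows or columns of $M$ deletes the same rows or columns of $S$.
A Schur complement of $S$ is a Schur complement of $M$. Adding multiples of pivot
rows to retained rows does not change $S$, and the same holds for columns.

Here is the form in which we mostly use the last fact. Let the indices of $M$ be
grouped into {\em cells} of equal size, and retain the first index of every cell.
Let ${\bf u}$ and ${\bf v}$ be vectors of that size with first coordinate 1. Write
$U=\diag({\bf u},\dots,{\bf u})$ and $V=\diag({\bf v},\dots,{\bf v})$. Then
\begin{equation}\label{eqcell}
M/M_{22}=V^TMU-E_1M_{22}^{-1}E_2,
\end{equation}
where $E_1$ consists of the pivot columns of $V^TM$ and $E_2$ of the pivot rows of
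$MU$.

\begin{definition}\label{defrep}
A matrix {\em represents $A$ with error $\xi$ and bound $\Lambda\ge2$} if it has a
square submatrix $M$ with a pivot block $M_{22}$ (possibly empty) such that, for
some scalar $\gamma$,
$$\|\gamma\,(M/M_{22})-A\|\le\xi,\qquad
\max\{\|M\|,\ \|M_{22}^{-1}\|,\ |\gamma|,\ 1/|\gamma|\}\le\Lambda.$$
\end{definition}

\begin{lemma}\label{lecomp}
Let $B$ represent $A$ with error $\xi\le1$ and bound $\Lambda$. Let $M$ represent $B$
with error $\xi'\le\xi/(20\Lambda^5)$ and bound $\Lambda'$. Then $M$ represents $A$ with
error $2\xi$ and bound $(\Lambda\Lambda')^{O(1)}$.
\end{lemma}

\begin{proof}
Delete the unused rows and columns, so that $\gamma'(M/M_{22})=B+E$ with
$\|E\|\le\xi'$. On the segment $X=B+\tau E$, $0\le\tau\le1$, both $\|X\|$ and
$\|X_{22}^{-1}\|$ are at most $2\Lambda$. The derivative of $X/X_{22}$ in $\tau$ is
$$\begin{pmatrix}I&-X_{12}X_{22}^{-1}\end{pmatrix}E
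\begin{pmatrix}I\\-X_{22}^{-1}X_{21}\end{pmatrix},$$
of norm at most $17\Lambda^4\xi'$. This gives the error bound for the iterated Schur
complement. Its pivot block in $M$ contains $M_{22}$, with Schur complement
$(B+E)_{22}/\gamma'$, and so (\ref{eqsolve}) bounds the inverse of this block.
\end{proof}

\section{Three computational problems}\label{s3}

{\bf Problem 1. Exact solution of a system with a rational kernel $K$.}

\noindent INPUT: indeterminates $s_1,\dots,s_n$; $t_1,\dots,t_n$; $b_1,\dots,b_n$.

\noindent OUTPUT: the vector $K_{\bf s,t}^{-1}{\bf b}$.

\medskip

Here an algorithm is a straight-line program over
$\mathbb C({\bf s},{\bf t},{\bf b})$ with the operations $+,-,\times,/$ and arbitrary
complex constants. Its {\em length} is the number of operations. Zero tests would
not help, because all generic inputs follow the same branch.

For the numerical problems, a {\em $\lambda$-bit number} is an element of
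$2^{-\lambda}\mathbb Z[\sqrt{-1}]$ of modulus at most $2^\lambda$, and we count bit
operations.

\medskip

\noindent{\bf Problem 2. Numerical solution of a generalized Cauchy system.}

\noindent INPUT: integers $n\ge2$ and $\lambda\ge\log_2n$, and vectors
${\bf s},{\bf t},{\bf b}$ of $\lambda$-bit numbers such that $M=f_{\bf s,t}$ is defined
and $\|M\|,\|M^{-1}\|\le2^\lambda$.

\noindent OUTPUT: a vector ${\bf x}$ with $\|{\bf x}-M^{-1}{\bf b}\|\le2^{-\lambda}$.

\medskip

\noindent{\bf Problem 3. Numerical solution of a general system.}

\noindent INPUT: integers $k\ge2$ and $\lambda\ge\log_2k$, a $k\times k$ matrix $A$ and a
vector ${\bf b}$ of $\lambda$-bit numbers such that $\|A^{-1}\|\le2^\lambda$.

\noindent OUTPUT: a vector ${\bf x}$ with $\|{\bf x}-A^{-1}{\bf b}\|\le2^{-\lambda}$.

\medskip

Polynomial conditioning and inverse polynomial accuracy correspond to $\lambda$
logarithmic in the order of the system.

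\PART{PART II: ARBITRARY MATRICES AS SCHUR COMPLEMENTS}

\section{Representation by Trummer matrices}\label{s4}

\subsection{From a dense matrix to the square lattice}

A {\em lattice matrix} is indexed by a finite set $\mathcal Z\subset\mathbb Z[\sqrt{-1}]$.
Its off-diagonal entry $(z,z')$ is 1 if $|z-z'|=1$ and is 0 otherwise. Its diagonal
entries $d_z$ satisfy $|d_z|\le6$.

\begin{lemma}\label{lelat}
Every $k\times k$ matrix $A$ with $k\ge2$ and $|A|\le1/2$ is represented with error 0
and bound $k^{O(1)}$ by a lattice matrix. The set $\mathcal Z$ lies within distance
$O(k)$ of the origin and depends only on $k$. Each $d_z$ is a rational function of
$O(1)$ entries of $A$.
\end{lemma}

\begin{proof}
We first compute $A{\bf x}$ in a row of $2k$ registers, initially holding
$x_1,\dots,x_k,0,\dots,0$. For two neighboring registers holding $(x,y)$, the three
steps
$$y\leftarrow y+(a-1)x,\qquad x\leftarrow x+y,\qquad y\leftarrow y-x$$
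produce $(y+ax,-x)$. For all $1\le i,j\le k$ apply this gate, with
$a=(-1)^{i-1}a_{ij}$, to the registers $i+j-1$ and $i+j$ in round $k+i-j$. The gates of
a round are disjoint. In the gate $(i,j)$ the input $x_j$, moving right, meets the
$i$th partial sum, moving left. After $h=3(2k-1)$ steps the first $k$ registers hold
$A{\bf x}$.

The transfer matrix over any sequence of whole consecutive rounds is a signed
permutation matrix plus a matrix with entries $0$ and $\pm a_{ij}$. A single step has
norm at most 3. Hence the transfer matrix between any two moments has norm $O(k)$.

Let $w_{i,\tau}$ be the content of register $i$ after step $\tau$. For $1\le\tau\le h$
the computation is described by the vanishing of the forms
$$e_{i,\tau}=w_{i,\tau}-w_{i,\tau-1}-c\,w_{i',\tau'}.$$
The last term is present only if step $\tau$ adds $c$ times register $i'=i\pm1$ to
register $i$. Register $i'$ does not change in that step, so we may take
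$\tau'=\tau-1$ for even $i$ and $\tau'=\tau$ for odd $i$. Append the forms
$e_{i,h+1}=w_{i,h}$, $i\le k$, and drop the variables $w_{i,0}$, $i>k$. Let $W$ be the
coefficient matrix of all these forms. Retain the rows $e_{i,h+1}$ and the columns
$w_{i,0}$. The Schur complement is $A$. Up to the bounded row operations that change
$\tau'$, the inverse of the pivot block consists of transfer matrices, so its norm is
$k^{O(1)}$.

Write $o_i=i\bmod2$. Place $w_{i,\tau}$ at the point $(2\tau+o_i,i)$ and $e_{i,\tau}$ at
the point $(2\tau-1+o_i,i)$. Then every nonzero entry $b$ of the symmetric matrix
$B=\left(\begin{smallmatrix}O&W\\W^T&O\end{smallmatrix}\right)$ joins two lattice
neighbors, and $1/2\le|b|\le3/2$. Double all the coordinates, and add the midpoint of
each such edge, with diagonal entry $-1/b$. No two midpoints are neighbors.
Eliminating a midpoint adds $b$ to the four entries indexed by the ends of its
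edge. Give every old point the diagonal entry $-\sum b$, summed over its edges. The
resulting lattice matrix has the Schur complement $B$, which contains $W$. Apply
Lemma \ref{lecomp}.
\end{proof}

\subsection{Rings that interact only with their neighbors}

\begin{lemma}\label{lering}
Fix an even $q\ge10$. Let $H$ be a lattice matrix whose set $\mathcal Z$ lies within
distance $\Lambda\ge2$ of the origin. Then $H$ is represented with error $1/\Lambda$ and
bound $\Lambda^{O(1)}$ by a $\Lambda^{O(1)}$-bounded matrix $T_q$ of order
$O(|\mathcal Z|\log\Lambda)$.
\end{lemma}

\begin{proof}
Take a large integer $m$ such that 4 divides $L=2m+q$. Write
$\zeta=\exp(2\pi\sqrt{-1}/L)$ and $x_j=\zeta^j/4$. Replace each $z\in\mathcal Z$ by the
cell of the knots $z+x_j$, $j=0,\dots,L-1$.

{\em One ring.} Let $C$ be the real symmetric circulant matrix $(c_{i-j})$, where
$c_0=0$ and $c_j=\sin^{-q}(\pi j/L)$ for $0<j<L$. Its eigenvalues are
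$\mu(\varphi)=\sum_{j=1}^{L-1}c_j\cos j\varphi$ for $\varphi\in\frac{2\pi}L\mathbb Z$. We
have $1-\cos j\varphi\le j^2(1-\cos\varphi)$, and $c_j/c_1\le(\frac\pi{2j})^q$ for
$1\le j\le L/2$. Pair the terms $j$ and $L-j$ and obtain
\begin{align*}
\mu(\pi+\varphi)-\mu(\pi)&=\sum_{j=1}^{L-1}(-1)^{j+1}c_j(1-\cos j\varphi)\\
&\ge2c_1(1-\cos\varphi)\Big(1-\sum_{j=2,4,\dots}j^2\Big(\frac\pi{2j}\Big)^q\Big)
\ge c_1(1-\cos\varphi),
\end{align*}
because the last sum is below $0.36$ for $q\ge10$. So $C-\mu(\pi)I$ is positive
semidefinite, its null space is spanned by the vector $((-1)^j)_j$, and its other
eigenvalues are at least $2(L/\pi)^{q-2}$. A unit vector with zero first coordinate
has squared distance at least $1/L$ from this null space. Therefore deletion of the
first row and column leaves a matrix whose inverse has norm $O(L^{3-q})$.

Write $\Delta=\diag(\zeta^{qj/2})_j$ and
$$G=(\sqrt{-1}/2)^{-q}\Delta^{-1}(C-\mu(\pi)I)\Delta^{-1}.$$
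The off-diagonal entries of $G$ are $(x_i-x_j)^{-q}$. The matrix $G$ is symmetric,
and $G{\bf u}={\bf 0}$ for ${\bf u}=\Delta((-1)^j)_j=(\zeta^{-mj})_j$. The moment
$\sum_ju_jx_j^a$ equals $L4^{-a}$ if $a\equiv m\pmod L$ and vanishes otherwise.

{\em Two rings.} For a nonzero lattice point $w$, the binomial series gives
\begin{align*}
J(w)&:=\sum_{i,j}u_iu_j(w+x_i-x_j)^{-q}\\
&=(-1)^mL^2\sum_{a,b}\frac{(q+a+b-1)!}{(q-1)!\,a!\,b!}\,4^{-a-b}w^{-q-a-b},
\end{align*}
where $a$ and $b$ range over $m,m+L,m+2L,\dots$. All the coefficients have the same
sign, and every $q+a+b$ is a positive multiple of $L$. Write $J=J(1)$. Then
\begin{equation}\label{eqJ}
J(w)=J\ \text{ if }|w|=1,\qquad|J(w)|\le|J|\,|w|^{-L},\qquad
|J|\ge L^2\binom{2m}m16^{-m}\ge4^{-m}.
\end{equation}
Since $|w+x_i|\ge3|w|/4\ge3/4$, we also have
\begin{equation}\label{eqfield}
\begin{split}
\Big|\sum_ju_j(w+x_i-x_j)^{-q}\Big|
&\le\frac{L}{|w+x_i|^q}\sum_{b\ge m}\binom{q+b-1}b3^{-b}\\
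&\le L^{O(1)}3^{-m}|w|^{-q}.
\end{split}
\end{equation}

{\em All rings.} Let $M$ be the Trummer matrix whose diagonal block at $z$ is $G$
with $Jd_z$ added to its first diagonal entry. Apply (\ref{eqcell}) with
${\bf v}={\bf u}$. The entries joining two cells at distance $|w|$ are $O(|w|^{-q})$.
By summing over rows and columns, the part of $M$ outside the diagonal blocks has
norm $O(L)$. Since $q-3>1$, it follows that $\|M_{22}^{-1}\|\le1$ for large $L$.

The diagonal blocks contribute nothing to $E_1$ and $E_2$, and so (\ref{eqfield})
gives $\|E_1\|,\|E_2\|\le L^{O(1)}3^{-m}$. The matrix $U^TMU$ has diagonal entries
$Jd_z$ and off-diagonal entries $J(z-z')$. Hence (\ref{eqJ}) implies that
$$\|J^{-1}(M/M_{22})-H\|\le\sum_{|w|\ge\sqrt2}|w|^{-L}+L^{O(1)}(4/9)^m=O(2^{-m}).$$
Choose $m$ of order $\log\Lambda$. The remaining bounds follow from
$4^{-m}\le|J|\le2^qL^2$ and $\|M\|=L^{O(1)}$.
\end{proof}

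\section{Representation by generalized Cauchy matrices}\label{s5}

\subsection{Singular cells of order two}

Fix a rational function $g$ with a zero of order $p\ge1$ at infinity, numbers
$s_1\ne s_2$ and $t_1\ne t_2$, and a singular $2\times2$ matrix $G$ whose entry $(2,2)$
is nonzero. Let ${\bf u}=(1,u_2)^T$ and ${\bf v}=(1,v_2)^T$ satisfy $G{\bf u}={\bf 0}$
and ${\bf v}^TG={\bf 0}^T$. Put $\alpha=1$ if $v_2=-1$ and $\alpha=0$ otherwise. Define
$\beta$ from $u_2$ in the same way, and write $p'=p+\alpha+\beta$. Finally fix a matrix
$G'$ with ${\bf v}^TG'{\bf u}\ne0$.

\begin{lemma}\label{lecell}
Let $T=T_{p'}({\bf z},{\bf d})$ be $\Lambda$-bounded. Suppose that for large $R/\Lambda$ and
small $\delta_i$ a matrix $M$ has the $2\times2$ blocks
\begin{align*}
M^{(i,i)}&=G+\delta_iG'+O(|\delta_i|^2),\\
M^{(i,j)}&=\big(g(R(z_i-z_j)+s_a-t_b)\big)_{a,b=1}^2+O(|\delta_i|\Lambda/R),\qquad i\ne j.
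\end{align*}
Then, for a suitable constant $c'$, for $R$ equal to a large fixed power of $\Lambda$,
and for $\delta_i=c'R^{-p'}d_i$, the matrix $M$ represents $T$ with error $1/\Lambda$ and
bound $\Lambda^{O(1)}$.
\end{lemma}

\begin{proof}
The operator $g(w)\mapsto g(w-t_1)+u_2g(w-t_2)$ raises the order of a zero at infinity
by exactly $\beta$. The analogous operator defined by ${\bf v}$ raises it by exactly
$\alpha$. Hence
$$\sum_{a,b}v_au_bg(w+s_a-t_b)=cw^{-p'}+O(|w|^{-p'-1}),\qquad c\ne0.$$
Take $c'=c/({\bf v}^TG'{\bf u})$, and let $O^*$ hide factors $\Lambda^{O(1)}$. In
(\ref{eqcell}) we have
$$V^TMU=cR^{-p'}T+O^*(R^{-p'-1}),\quad E_1=O^*(R^{-p-\alpha}),\quad
E_2=O^*(R^{-p-\beta}).$$
The block $M_{22}$ is a fixed nonzero multiple of $I$ plus $O^*(1/R)$. Since $p\ge1$,
we obtain $c^{-1}R^{p'}(M/M_{22})=T+O^*(1/R)$.
\end{proof}

\begin{corollary}\label{coraise}
Let $p\ge1$ and let $p'$ be the least even integer exceeding $p$. Every
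$\Lambda$-bounded matrix $T_{p'}$ is represented with error $1/\Lambda$ and bound
$\Lambda^{O(1)}$ by a $\Lambda^{O(1)}$-bounded matrix $T_p$ of twice its order.
\end{corollary}

\begin{proof}
Use the knots $Rz_i$ and $Rz_i+1$. In Lemma \ref{lecell} take $g(w)=w^{-p}$,
$s_1=t_1=0$, $s_2=t_2=1$,
$$G=\begin{pmatrix}(-1)^p&(-1)^p\\1&1\end{pmatrix},\qquad
G'=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Here $u_2=-1$ and $v_2=-(-1)^p$.
\end{proof}

The next corollary is the only place where we exclude the Cauchy kernel.

\begin{corollary}\label{cobase}
Let a rational function $g$ vanish at infinity and have at least two poles, counting
multiplicity. Then there is $p'\ge1$ such that every $\Lambda$-bounded matrix $T_{p'}$ is
represented with error $1/\Lambda$ and bound $\Lambda^{O(1)}$ by a
$\Lambda^{O(1)}$-bounded matrix $g_{\bf s,t}$ of twice its order.
\end{corollary}

\begin{proof}
Choose integers $t_1,t_2$ such that the finite zeros and poles of $g(s-t_1)$ are
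disjoint from those of $g(s-t_2)$. The rational function $h(s)=g(s-t_1)/g(s-t_2)$ has
degree at least 2. Choose a noncritical value $y\ne0,1,\infty$ of $h$ and two distinct
points $s_1,s_2$ with $h(s_1)=h(s_2)=y$. They are finite because $h(\infty)=1$. The
matrix $G=(g(s_a-t_b))_{a,b=1}^2$ has finite nonzero entries and annihilates
${\bf u}=(1,-y)^T$. For $G'=\partial G/\partial s_1$ we have
$${\bf v}^TG'{\bf u}=g(s_1-t_2)h'(s_1)\ne0.$$
Apply Lemma \ref{lecell} to the matrix with the row knots $Rz_i+s_1+\delta_i$,
$Rz_i+s_2$ and the column knots $Rz_i+t_1$, $Rz_i+t_2$.
\end{proof}

\subsection{The polynomial part and the universality theorem}

\begin{lemma}\label{lepoly}
Let $f=P+g$, where $P$ is a polynomial of degree $r-1\ge0$ and the rational function
$g$ vanishes at infinity. Every $\Lambda$-bounded matrix $g_{\bf s,t}$ is represented
with error $1/\Lambda$ and bound $\Lambda^{O(1)}$ by a $\Lambda^{O(1)}$-bounded matrix of
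the kernel $f$ with $r$ more rows and columns.
\end{lemma}

\begin{proof}
Add the pivot row knots $R,2R,\dots,rR$ and the pivot column knots $-R,-2R,\dots,-rR$.
The $r\times r$ coefficient matrix of $P(s-t)$ in the monomials $s^at^b$ is
antitriangular and nonsingular. The Vandermonde matrices of the new knots have
inverses of norm $O(1)$ for $R\ge1$. In the new rows and columns $g$ contributes
$O(1/R)$ per entry. Hence for large $R$ the pivot block has an inverse of norm $O(1)$.

Subtract from every old row the combination of the new rows given by Lagrange
interpolation in $s$, and do the same for the columns. The coefficients are $O(1)$
if $R\ge\Lambda$. These operations remove $P$ from all the old rows and columns.
Therefore the Schur complement differs from $g_{\bf s,t}$ by $O(\Lambda/R)$ in norm.
\end{proof}

\begin{theorem}\label{thuniv}
Let a rational function $f$ have at least two finite poles, counting multiplicity.
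Let $k\ge2$ and $0<\xi\le1/2$. For every $k\times k$ matrix $A$ with $|A|\le1/2$ there is
a $(k/\xi)^{O(1)}$-bounded matrix $M=f_{\bf s,t}$ of order $n=O(k^2\log(k/\xi))$ such that
$$\|\gamma\,(M/M_{22})-A\|\le\xi,\qquad
\|M\|,\ \|M_{22}^{-1}\|,\ |\gamma|^{\pm1}\le(k/\xi)^{O(1)}.$$
The order $n$, the partition, and $\gamma$ do not depend on $A$. The knots are rational
functions of $A$, regular for $|A|\le1/2$. If $f$ has Gaussian rational coefficients,
then for $\lambda\ge\log_2(k/\xi)$ the knots and $\gamma$ can be approximated within
$2^{-\lambda}$ in $k^2\lambda^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
Let $g$ be the proper part of $f$, take $p'$ from Corollary \ref{cobase}, and fix an
even $q\ge\max\{10,p'\}$. Represent $A$ by a lattice matrix (Lemma \ref{lelat}) and
that matrix by $T_q$ (Lemma \ref{lering}). Descend from $T_q$ to $T_{p'}$ by $O(1)$
applications of Corollary \ref{coraise}. Pass to the kernel $g$ by Corollary
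\ref{cobase} and, if $f\ne g$, to the kernel $f$ by Lemma \ref{lepoly}.

At every stage choose $\Lambda$ to be a fixed power of $k/\xi$, large enough for Lemma
\ref{lecomp} to apply and for the final error to be at most $\xi$. At the end delete
the unused knots. Only the second stage increases the order by more than a constant
factor.

All these choices are independent of $A$, and after the first stage the data depend
on the numbers $d_z$ affinely. Every knot is obtained in $O(1)$ arithmetic operations
from entries of $A$, lattice points, powers of $\zeta$, the numbers $\mu(\pi)$, $J$, and
$R$, and fixed constants. These constants are algebraic if $f$ has Gaussian rational
coefficients and $y$ is chosen rational. All the operands and the reciprocals of all
the divisors are at most $(k/\xi)^{O(1)}$, which gives the cost bound.
\end{proof}

\PART{PART III: EXACT COMPUTATIONS}

\section{Critical configurations of knots}\label{s6}

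\subsection{Definition and stability}

\begin{definition}\label{defcrit}
A configuration of knots is {\em $k$-critical} for a kernel $K$ if the matrix
$M=K_{\bf s,t}$ is regular there and has a nonsingular pivot block such that the Schur
complement $S=M/M_{22}$ has size $k\times k$, vanishes at this configuration, and has
a surjective differential there as a function of the knots.
\end{definition}

This property is not affected by scaling rows and columns by nonzero constants.

\begin{lemma}\label{lestab}
(i) Let $\Phi$ be a holomorphic map from the ball $\|A\|<\rho$ of $\mathbb C^{k\times k}$
to $\mathbb C^{k\times k}$ with $\|\Phi(A)-A\|\le\rho/8$. Then $\Phi$ has a zero at which its
differential is invertible.

(ii) Let holomorphic maps $S_\eta$ into $\mathbb C^{k\times k}$ converge to $S$ as
$\eta\to0$, uniformly near a zero of $S$ with a surjective differential. Then for small
$\eta$ the map $S_\eta$ also has a zero with a surjective differential.
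\end{lemma}

\begin{proof}
By Cauchy's estimate, the differential of $A-\Phi(A)$ has norm at most $1/4$ for
$\|A\|\le\rho/2$. So this map is a contraction of the latter ball into itself, which
proves (i). For (ii), compose $S_\eta$ with a local holomorphic right inverse of $S$ and
apply (i).
\end{proof}

\begin{corollary}\label{copower}
For fixed $p\ge2$, the kernel $(s-t)^{-p}$ has $k$-critical configurations of order
$O(k^2\log k)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thuniv} with $\xi=1/16$ and Lemma \ref{lestab}(i) with $\rho=1/2$.
\end{proof}

\subsection{Chains of Cauchy matrices}

Write $C(\mathcal S,\mathcal T)=(\frac1{s-t})_{s\in\mathcal S,t\in\mathcal T}$. A {\em chain
matrix} has block rows with knot sets $\mathcal S_1,\dots,\mathcal S_{k+1}$ and block
columns with knot sets $\mathcal T_0,\dots,\mathcal T_k$. Its only nonzero blocks are
$C(\mathcal S_a,\mathcal T_{a-1})$ for $1\le a\le k+1$ and $-C(\mathcal S_a,\mathcal T_a)$
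for $1\le a\le k$. The sets $\mathcal S_{k+1}$ and $\mathcal T_0$ have $k$ knots each and
are retained. Every other set has $2k$ knots. Two sets are required to be disjoint
only if they define a nonzero block. The pivot block is block triangular with Cauchy
matrices on its diagonal, and so it is nonsingular.

\begin{lemma}\label{lechain}
For some choice of the knots, the Schur complement of the chain matrix vanishes and
has a surjective differential.
\end{lemma}

\begin{proof}
Identify a vector indexed by $\mathcal T_a$ with the function
$r_a(z)=\sum_{t\in\mathcal T_a}x_t/(z-t)$. The Schur complement takes $r_0$, solves
successively the interpolation problems $r_a=r_{a-1}$ on $\mathcal S_a$ for
$a=1,\dots,k$, and evaluates $r_k$ on $\mathcal S_{k+1}$.

Fix disjoint sets $\mathcal X,\mathcal Y,\mathcal W$ of $k$ points each, and put
$\mathcal S_{k+1}=\mathcal X$ and $\mathcal T_0=\mathcal Y$. Choose generic monic
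polynomials $\pi_1,\dots,\pi_k$ of degree $k$. Their roots are simple and avoid the three
sets, and the matrix $(\pi_a(x))_{x\in\mathcal X,\,a\le k}$ is nonsingular. For $a\le k$,
let $\mathcal S_a$ consist of $\mathcal W$ and the roots of $\pi_a$. Let $\chi_a$ be the
monic polynomial with the roots $\mathcal S_a$. For $w\in\mathcal W$, let $l_{a,w}$ and
$l_w$ be the Lagrange basis polynomials of $w$ for the sets $\mathcal S_a$ and
$\mathcal W$, respectively. Thus $l_{a,w}=l_w\pi_a/\pi_a(w)$.

Let $\tau_0$ be the monic polynomial with the roots $\mathcal X\cup\mathcal Y$. Given $k^2$
small parameters $\theta_{a,w}$, define
$$\tau_a=\tau_{a-1}+c_a\chi_a+\sum_{w\in\mathcal W}\theta_{a,w}\tau_{a-1}(w)\,l_{a,w},
\qquad a=1,\dots,k,$$
where $c_1=\dots=c_{k-1}=0$ and $c_k\ne0$ is a small constant. Let $\mathcal T_a$ be the
set of the roots of $\tau_a$. At $\theta=0$ these $2k$ roots are simple and avoid
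$\mathcal S_a\cup\mathcal S_{a+1}$; in particular $\tau_k=c_k\chi_k\ne0$ on $\mathcal X$. So
near $\theta=0$ we have a chain matrix whose knots depend on $\theta$ holomorphically.

Write $r_a=p_a/\tau_a$ with $\deg p_a<2k$. The ratio $\tau_a/\tau_{a-1}$ equals
$1+\theta_{a,w}$ at $w\in\mathcal W$ and equals 1 at the other points of $\mathcal S_a$.
Hence
$$p_a=p_{a-1}+\sum_{w\in\mathcal W}\theta_{a,w}p_{a-1}(w)\,l_{a,w}.$$
The polynomial $p_0=\tau_0r_0$ vanishes on $\mathcal X$. Therefore, for $x\in\mathcal X$,
$$r_k(x)=\sum_{w\in\mathcal W}\Big(\frac{l_w(x)}{c_k\chi_k(x)}
\sum_{a=1}^k\pi_a(x)\frac{\theta_{a,w}}{\pi_a(w)}\Big)p_0(w)+O(\|\theta\|^2).$$
The linear map $r_0\mapsto(p_0(w))_{w\in\mathcal W}$ is invertible. The $k\times k$ matrix in
parentheses is an invertible linear function of $\theta$, because $l_w(x)\ne0$ and
$(\pi_a(x))$ is nonsingular.
\end{proof}

\subsection{The graph of the poles}

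\begin{theorem}\label{thcrit}
Let a rational kernel $K$ not be of Cauchy type. Then there is a constant $c$ such
that $K$ has a $k$-critical configuration of order $n$ whenever $k\ge2$ and
$n\ge ck^2\log k$.
\end{theorem}

\begin{proof}
Write $K=N(s,t)/(a(s)b(t)Q(s,t))$ in lowest terms, where every irreducible factor of
$Q$ involves both variables. The polynomial $Q$ is not constant, since otherwise
(\ref{eqtype}) would hold with $\phi(s)=s$ and $\psi(t)=t$.

{\em Case 1: $Q$ has an irreducible factor $Q_1$ of multiplicity $p\ge2$.} Take a
generic point $(s^*,t^*)$ of the curve $Q_1=0$. Choose nonzero $\alpha,\beta$ such that
$\alpha\,\partial_sQ_1=-\beta\,\partial_tQ_1$ at this point. As $\eta\to0$, the function
$\eta^pK(s^*+\eta\alpha u,t^*+\eta\beta v)$ tends to a nonzero multiple of $(u-v)^{-p}$,
locally uniformly for $u\ne v$. Corollary \ref{copower} and Lemma \ref{lestab}(ii) give
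a $k$-critical configuration of order $O(k^2\log k)$.

{\em Case 2: $Q$ is square-free.} Let $\mathbb F\subset\mathbb C$ be a countable
algebraically closed field containing the coefficients of $N,a,b,Q$. Define a
bipartite graph on two copies of $\mathbb C$ by joining $s$ to $t$ if $Q(s,t)=0$. All its
degrees are finite. Let $\Gamma$ be the component of a vertex $s^*\notin\mathbb F$. The
neighbors of an element of $\mathbb F$ lie in $\mathbb F$, and so no vertex of $\Gamma$ lies
in $\mathbb F$. Thus every edge of $\Gamma$ is a generic point of some irreducible factor
$Q_j$ of $Q$: the only polynomials over $\mathbb F$ that vanish there are the multiples
of $Q_j$. In particular $N$, $\partial_sQ$, and $\partial_tQ$ do not vanish at the edges.
Moreover $a$ and $b$ do not vanish at the vertices.

We claim that $\Gamma$ is infinite. Suppose otherwise, and form the polynomial
$\prod(z-s)$ over the $s$-vertices of $\Gamma$. Some coefficient $e$ of it lies outside
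$\mathbb F$. The algebraic closure $\mathbb E$ of $\mathbb F(s^*)$ in $\mathbb C$ contains all
the vertices of $\Gamma$. If an automorphism of $\mathbb E$ over $\mathbb F$ sends one vertex
of $\Gamma$ to a vertex of $\Gamma$ on the same side, then it preserves $\Gamma$ and so
fixes $e$. Let $t^*$ be a neighbor of $s^*$. By Galois theory,
$e=\phi(s^*)=\psi(t^*)$ for nonconstant rational functions $\phi,\psi$ over $\mathbb F$.

Every other neighbor $t$ of $s^*$ is the image of $t^*$ under an automorphism of
$\mathbb E$ over $\mathbb F$, because both are transcendental over $\mathbb F$. Hence
$\psi(t)=e=\phi(s^*)$. Every factor $Q_j$ vanishes at some edge $(s^*,t)$, and so it
divides the numerator of $\phi(s)-\psi(t)$. Since $Q$ is square-free, $Q$ divides this
numerator too. Then $(\phi(s)-\psi(t))K(s,t)$ is a polynomial divided by a product of
univariate polynomials. This gives (\ref{eqtype}), a contradiction.

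An infinite connected graph with finite degrees contains arbitrarily long shortest
paths. So $\Gamma$ contains an induced path
$$t^{(0)},\ s^{(1)},\ t^{(1)},\ \dots,\ s^{(k)},\ t^{(k)},\ s^{(k+1)}.$$
Moving along it, choose nonzero numbers $\beta_0,\alpha_1,\beta_1,\dots,\alpha_{k+1}$ such
that $\alpha_i\partial_sQ=-\beta_j\partial_tQ$ at every edge $(s^{(i)},t^{(j)})$ of the path.
As $\eta\to0$, the function
$$\eta K(s^{(i)}+\eta\alpha_iu,\ t^{(j)}+\eta\beta_jv)$$
tends to a nonzero multiple of $1/(u-v)$ if the two vertices are adjacent, and tends to
0 otherwise. A path has no cycles, so scaling of the block rows and columns turns the
limit into a chain matrix. Lemmas \ref{lechain} and \ref{lestab}(ii) give a
$k$-critical configuration of order $2k^2+k$.

{\em Larger orders.} Given a $k$-critical configuration, add a pivot row knot and a
pivot column knot that together approach a generic point of the curve $Q=0$. Their
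common entry tends to infinity, while the other new entries stay bounded. The new
Schur complement tends to the old one, and Lemma \ref{lestab}(ii) applies again.
\end{proof}

\section{The complexity of Problem 1}\label{s7}

\subsection{Multiples of the determinant}

We need two classical facts. First, a straight-line program for a polynomial can be
extended to its whole gradient with a constant factor increase of its length, and
with no divisions if it had none \cite{BS83}. Second, the tensor of $h\times h$ matrix
multiplication has border rank at least $h^\omega$ \cite[Chapter 15]{BCS97}.

For a nonzero polynomial $F$, let $\varrho(F)$ be the maximum border rank of the tensor
of the third derivatives of $\ln F$, over all points where $F\ne0$. This number does
not increase under multiplication by a constant, affine substitutions, and limits of
polynomials of bounded degree, as long as the result is nonzero. Write $\low(F)$ for
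the lowest nonzero homogeneous part of a Taylor expansion at a given point. It is a
limit of rescalings of $F$, and so $\varrho(\low(F))\le\varrho(F)$.

\begin{lemma}\label{lemult} (Cf.\ \cite{A22}.)
(i) If a division-free program of length $\ell\ge1$ computes $F\ne0$, then
$\varrho(F)=O(\ell)$.

(ii) Let the entries of a $3h\times3h$ matrix $X$ be linearly independent linear forms.
If $\det X$ divides a polynomial $F\ne0$, then $\varrho(F)\ge h^\omega$.
\end{lemma}

\begin{proof}
(i) The gradient of $\ln F$ is computed in $O(\ell)$ operations, with divisions only by
$F$. Expand all the intermediate results to the second order at a point where $F\ne0$.
Every operation adds at most two products of linear forms to the span of the
quadratic parts. Thus all the slices of the tensor lie in the span of $O(\ell)$
matrices of rank one.

(ii) By a linear change of variables and a generic specialization, we may assume that
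the variables are just the entries of $X$. The pairs of nonsingular matrices act by
$X\mapsto BXB'$ on the space of the multiples of $\det X$ of degree at most $\deg F$.
Borel's theorem \cite[Theorem 10.4]{B91} states that a connected solvable linear
algebraic group acting on a nonempty projective variety has a fixed point. Apply it to
the closure of the projective orbit of $F$. We obtain a nonzero multiple $F_0$ of
$\det X$ with $\varrho(F_0)\le\varrho(F)$, which is only rescaled when $B$ is lower
triangular and $B'$ is upper triangular.

The $LU$ factorization now shows that $F_0=c\prod_j(\det X_j)^{e_j}$ with integers $e_j$,
where $X_j$ is the leading $j\times j$ block of $X$. These minors are distinct
irreducible polynomials, and so all $e_j\ge0$ and $e_{3h}\ge1$. The third derivative of
$\ln F_0$ at $I$ is the trilinear form
$$\sum_je_j\tr(X_jY_jZ_j+X_jZ_jY_j).$$
Partition the matrices into $h\times h$ blocks. Restrict $X$, $Y$, and $Z$ to the blocks
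$(1,2)$, $(2,3)$, and $(3,1)$, respectively. The form becomes
$\sum_{a,b,c}(\sum_{j\ge c}e_j)\,x_{ab}y_{bc}z_{ca}$. Its weights are positive and can be
absorbed into $Z$, which leaves the tensor of $h\times h$ matrix multiplication.
\end{proof}

\subsection{The exact dichotomy}

\begin{theorem}\label{thexact}
Fix a kernel $K\in\mathbb C(s,t)$.

(i) If $K$ is of Cauchy type, then $O(n\log^3n)$ operations suffice to compute
$\det K_{\bf s,t}$ and, unless it vanishes identically, to solve Problem 1.

(ii) Otherwise $\det K_{\bf s,t}$ does not vanish identically, and every straight-line
program that computes it or solves Problem 1 has length
$\Omega((n/\log n)^{\omega/2})$.
\end{theorem}

\begin{proof}
(i) By (\ref{eqtype}), for $M=K_{\bf s,t}$ the matrix
$\diag(\phi(s_i))M-M\diag(\psi(t_j))$ has a generator of length $r=O(1)$, computed in
$O(n)$ operations. If $\det M$ is a nonzero function, then so are all the leading minors,
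by Laplace expansion and symmetry in the knots. For such a matrix the
divide-and-conquer algorithm of \cite[Chapter 5]{P01} yields the determinant and the
solution in $O(r^2n\log^3n)$ operations.

(ii) For large $n$, Theorem \ref{thcrit} gives a $k$-critical configuration of order $n$
with $k=3h=\Omega(\sqrt{n/\log n})$. Take all Taylor expansions at this configuration
and at ${\bf b}={\bf 0}$. The linear part $X$ of the Schur complement $S$ has linearly
independent entries, and $\low(\det M)$ is a nonzero constant times $\det X$. In
particular $\det M\not\equiv0$, for large $n$ and hence for all $n$.

Take a program of length $\ell$, and store each of its results as a numerator and a
denominator. Then every output is a ratio $N/D$ of polynomials computed by a
division-free program of length $O(\ell)$.

If $\det M=N/D$, then $\low(N)=\low(D)\low(\det M)$ is divisible by $\det X$.

If the program solves Problem 1, let $N/D$ be the first retained coordinate of the
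solution. By (\ref{eqsolve}),
$$N\det S=D\cdot(\adj(S)\,{\bf b}')_1,\qquad
{\bf b}'={\bf b}_1-M_{12}M_{22}^{-1}{\bf b}_2.$$
The linear part ${\bf y}$ of ${\bf b}'$ consists of independent linear forms in ${\bf b}$.
Therefore
$$\low(N)\det X=\low(D)\cdot(\adj(X)\,{\bf y})_1.$$
The last factor is nonzero and has degree $k-1$ in $X$. Since $\det X$ is irreducible,
it divides $\low(D)$.

In both cases Lemma \ref{lemult} gives $h^\omega=O(\ell)$.
\end{proof}

\begin{example}\label{exker}
Under (\ref{eqtype}), every pole of $K$ along a curve involving both variables is simple,
and $\phi(s)=\psi(t)$ on that curve. This has the following consequences.

(a) A rational kernel $f(s-t)$ is of Cauchy type if and only if $f$ has at most one
finite pole, counting multiplicity. Indeed, two distinct poles would make $\phi$
periodic. So the lower bound holds for $(s-t)^{-p}$, $p\ge2$, and for $1/(1+(s-t)^2)$.

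(b) For $q\ne0,1$, the kernel $1/((s-t)(s-qt))$ is of Cauchy type if and only if $q$ is a
root of unity, because we need $\phi(qt)=\phi(t)$.

(c) The kernel $\tan(s-t)$ is of Cauchy type in the variables $\exp(2s\sqrt{-1})$ and
$\exp(2t\sqrt{-1})$.
\end{example}

\begin{corollary}\label{coper}
Every straight-line program for the permanent of the $n\times n$ Cauchy matrix $C$, as a
function of its knots, has length $\Omega((n/\log n)^{\omega/2})$.
\end{corollary}

\begin{proof}
Borchardt's identity \cite{B55} states that $\det M=\det C\,\per C$ for
$M=((s_i-t_j)^{-2})$. Argue as above with $\per C=N/D$. By Cauchy's determinant formula,
$\low(\det C)$ is a constant times a product of linear forms. Hence the irreducible
polynomial $\det X$ divides $\low(N)$.
\end{proof}

\PART{PART IV: NUMERICAL COMPUTATIONS AND CONCLUSIONS}

\section{The complexity of Problem 2}\label{s8}

\subsection{The numerical dichotomy and the reduction}

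\begin{theorem}\label{thnum}
Fix a rational function $f$ with Gaussian rational coefficients. Let $\nu$ be the number
of its finite poles, counting multiplicity.

(i) If $\nu\le1$, then Problem 2 can be solved in $n\lambda^{O(1)}$ bit operations.

(ii) If $\nu\ge2$, then Problem 3 with parameters $k,\lambda$ reduces, in
$k^2\lambda^{O(1)}$ bit operations, to one instance of Problem 2 with parameters
$n=O(k^2\lambda)$ and $O(\lambda)$. Hence a solver of cost $n^e\lambda^{O(1)}$, $e\ge1$, for
Problem 2 gives a solver of cost $k^{2e}\lambda^{O(1)}$ for Problem 3.

(iii) If $f$ has a single finite pole, of any order, then for every $e>\omega/2$
Problem 2 can be solved in $n^e\lambda^{O(1)}$ bit operations.

\noindent The algorithms and the reduction are deterministic.
\end{theorem}

\begin{proof}[Proof of part (ii)]
Scale the system so that $|A|\le1/2$. Apply Theorem \ref{thuniv} with $\xi=2^{-c\lambda}$ for
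a large constant $c$. The resulting matrix is $2^{O(\lambda)}$-bounded, so its entries have
Lipschitz constants $2^{O(\lambda)}$ in the knots. By Lemma \ref{lecomp}, we can round the
knots to $O(\lambda)$-bit numbers and at most double the error. Then
$\widetilde A=\gamma(M/M_{22})$ satisfies
$\|\widetilde A^{-1}{\bf b}-A^{-1}{\bf b}\|\le2^{-\lambda-1}$. By (\ref{eqsolve}),
$\|M^{-1}\|=2^{O(\lambda)}$, and the retained part of the solution for the right-hand side
$({\bf b},{\bf 0})$ is $\gamma\widetilde A^{-1}{\bf b}$. Compute it to $O(\lambda)$ bits and
divide by $\gamma$.
\end{proof}

\subsection{Multipole expansions and a simple pole}\label{sfmm}

If $f$ is a polynomial, then $M$ is nonsingular only for $n=O(1)$. In the remaining cases
of parts (i) and (iii), the only pole is Gaussian rational. Move it to 0 by shifting the
row knots. The $2n$ knots are then distinct, have moduli $2^{O(\lambda)}$, and are at least
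$2^{-O(\lambda)}$ apart.

Recall the basic construction of the FMM \cite{GR87}. Take a quadtree with $O(\lambda)$
levels, so deep that distinct knots lie in leaves that do not touch. Keep only the
$O(n\lambda)$ squares that contain knots. Two squares of the same level are {\em admissible}
if they do not touch but their parents touch or coincide. Every pair of distinct knots
belongs to exactly one admissible pair of squares, and every square has at most 27
admissible partners.

For admissible squares of side $d$ with centers $z$ and $z'$, we have $|z-z'|\ge2d$ and
$s-t=z-z'+y$ with $|y|\le\sqrt2\,d$. On the disc $|y|\le1.8d$, the function $f(z-z'+y)$ and
a branch of $\ln(z-z'+y)$ are holomorphic and bounded by $2^{O(\lambda)}$. So for every fixed
$c$ their Taylor polynomials of degree $O(\lambda)$ have errors below $2^{-c\lambda}$. We write
these polynomials in the scaled monomials $((s-z)/d)^a((t-z')/d)^b$, with coefficients
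bounded by $2^{O(\lambda)}$. Summation over the squares now evaluates the corresponding
kernel sums within $2^{-c\lambda}$ in $n\lambda^{O(1)}$ bit operations.

\begin{proof}[Proof of part (i)]
After scaling, $M=C+P$, where $C$ is a Cauchy matrix and $P$ is given with a generator of
length $r=O(1)$. We may assume that $n>r$. The classical inversion formula reads
$$(C^{-1})_{ji}=\frac{\alpha_i\beta_j}{s_i-t_j},\qquad
\alpha_i=\frac{\prod_j(s_i-t_j)}{\prod_{l\ne i}(s_i-s_l)},\qquad
\beta_j=-\frac{\prod_i(t_j-s_i)}{\prod_{l\ne j}(t_j-t_l)}.$$
The FMM approximates logarithms of all the $\alpha_i$ and $\beta_j$, with irrelevant choices
of the branches.

The matrix $C$ may be ill-conditioned even though $M$ is not. Choose $i$ and $j$ that
maximize $|\alpha_i|$ and $|\beta_j|$ up to a factor of 2. Then
$|(C^{-1})_{ji}|\ge\theta\|C^{-1}\|$ for $\theta=2^{-O(\lambda)}$. Deletion of row $i$ and column
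$j$ leaves a Cauchy matrix $C'$ with $|\det C'|\ge\theta\sigma_1(C)\cdots\sigma_{n-1}(C)$.
Since $\sigma_l(C')\le\sigma_l(C)$, it follows that $\sigma_l(C')\ge\theta\sigma_l(C)$ for all
$l<n$. After $r$ such deletions we have a Cauchy matrix $C_0$ with
$$\sigma_{n-r}(C_0)\ge\theta^r\sigma_{n-r}(C)\ge\theta^r\sigma_n(M)\ge2^{-O(\lambda)}.$$
For $C_0$ all the products $|\alpha_i\beta_j|$ are therefore at most $2^{O(\lambda)}$. After
balancing the two factors, the inversion formula and the FMM apply $C_0^{-1}$ to vectors
with precision $O(\lambda)$.

Up to permutations, $M=B+FG^T$, where $B=\diag(C_0,I_r)$ and the matrices $F$ and $G$ have
at most $3r$ columns and norms at most $2^{O(\lambda)}$. Apply the
Sherman--Morrison--Woodbury formula. Its inner matrix $I+G^TB^{-1}F$ has the inverse
$I-G^TM^{-1}F$. So all the norms are at most $2^{O(\lambda)}$, and precision $O(\lambda)$
suffices.
\end{proof}

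\subsection{A pole of any order}

\begin{proof}[Proof of part (iii)]
{\em Sparse embedding.} The expansions of Section \ref{sfmm} approximate $M$ within
$2^{-c\lambda}$ by
$$\widetilde M=U(I-T^T)^{-1}Z(I-T)^{-1}V^T.$$
Here $U$ and $V$ evaluate the monomials of the leaves at the knots, $T$ re-expands the
monomials of a square in those of its children, and $Z$ holds the coefficients for the
admissible pairs. The entries of $(I-T)^{-1}$ re-expand the monomials of a square in those
of its descendants, and so they are at most $2^{O(\lambda)}$. The matrix $\widetilde M$ is a
Schur complement of
$$B=\begin{pmatrix}O&O&U\\-V^T&I-T&O\\O&-Z&I-T^T\end{pmatrix}.$$
This matrix has order $O(n\lambda^2)$, and $\|B\|,\|B^{-1}\|\le2^{O(\lambda)}$ by
(\ref{eqsolve}). It suffices to solve a system with the positive definite matrix $B^HB$.

Every column of $B$ belongs to a square, and every square has $O(\lambda)$ columns. Two
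columns are adjacent in the graph of $B^HB$ only if their squares have comparable sides
$d$ and lie within distance $O(d)$. So the degrees are $O(\lambda)$. Give every column a disc
concentric with its square, of radius a large constant times $d$. Adjacent columns have
intersecting discs, and every point lies in $O(\lambda^2)$ discs.

{\em Separators.} Take any $m$ of the discs, where $m$ exceeds a large constant times
$\lambda^2$. Let $\mathcal Q$, of side $d$, be a smallest dyadic square containing at least
$m/100$ of their centers. Its threefold concentric dilation $3\mathcal Q$ contains at most
$36m/100$ centers. Consider the boundaries of the squares $\theta\mathcal Q$ for
$\lceil\sqrt m\rceil$ equally spaced values $\theta\in[1,3]$. A disc of radius $\rho$ meets a
fraction $O(\rho/d+1/\sqrt m)$ of them. Among the discs meeting $3\mathcal Q$, only
$O(\lambda^2)$ have $\rho\ge d$. The others satisfy $\sum\rho^2=O(\lambda^2d^2)$, and hence
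$\sum\rho/d=O(\lambda\sqrt m)$. So one of the boundaries, which we find by sorting, meets
$O(\lambda\sqrt m)$ discs. Their removal leaves two nonadjacent sets of at most $0.99m$ discs
each.

{\em Elimination.} Recursion gives a tree of depth $O(\lambda)$. Its node $v$ has a vertex
set $\mathcal X_v$ and a separator $\mathcal S_v$ of size $O(\lambda|\mathcal X_v|^{1/2})$; at
the leaves $\mathcal S_v=\mathcal X_v$. The set $\mathcal B_v$ of the outside neighbors of
$\mathcal X_v$ lies in the separators of the ancestors of $v$. Eliminate the separators from
the bottom up. Step $v$ involves matrices of order at most $|\mathcal S_v|+|\mathcal B_v|$.
Every vertex belongs to $O(\lambda^2)$ of the sets $\mathcal B_v$. Split each $\mathcal B_v$
among the $O(\lambda)$ ancestors of $v$ and use $e>1$ to obtain
$$\sum_v(|\mathcal S_v|+|\mathcal B_v|)^{2e}\le\lambda^{O(1)}\sum_v|\mathcal S_v|^{2e}
\le\lambda^{O(1)}\sum_v|\mathcal X_v|^e\le n^e\lambda^{O(1)}.$$

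{\em Precision.} Every pivot block is a principal submatrix of a Schur complement of
$B^HB$. So its eigenvalues lie between $2^{-O(\lambda)}$ and $2^{O(\lambda)}$, and Newton's
iteration inverts it within $2^{-c\lambda}$ by $O(\lambda)$ matrix products of precision
$O(\lambda)$. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$
\cite[Chapter 15]{BCS97}, so a product of order $m$ costs $m^{2e}\lambda^{O(1)}$ bit
operations.

A Hermitian error in an update of a Schur complement is equivalent to the same error in
the original matrix. These errors therefore only add up. We obtain, within any prescribed
$2^{-c\lambda}$, the factors of a block factorization $LDL^H$ of a matrix within
$2^{-c\lambda}$ of $B^HB$. The eigenvalue bounds for $D$ and for $LDL^H$ give
$\|L^{\pm1}\|\le2^{O(\lambda)}$. Hence substitution with precision $O(\lambda)$ completes the
solution.
\end{proof}

\section{Conclusions}\label{s9}

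The method of \cite{P90}, \cite{P15}, and \cite{P17} transforms a structured system into a
system of Cauchy type. Theorem \ref{thexact} shows that, unless $\omega=2$, this already
covers every rational kernel whose systems can be solved exactly in nearly linear time.
Theorem \ref{thnum} shows that for rational kernels $f(s-t)$ approximation does not move
the dividing line, unless general systems can be solved numerically in nearly quadratic
time. In particular the step from $z^{-1}$ to $z^{-2}$, harmless for multiplication by a
vector, brings in dense systems of order about $\sqrt n$.

Several questions remain open. We have no matching upper bound for Problem 1, and no
matching numerical upper bound for functions with several distinct poles. The condition
numbers of our hard instances are polynomial but large, so our reduction says nothing
about systems with bounded condition number. We have not classified the numerical
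complexity of general kernels $K(s,t)$, and our results do not cover the kernel
$\ln(s-t)$ mentioned in \cite{P17}.

\end{document}
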